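\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\DD}{\mathbb D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cI}{\mathcal I}
\newcommand{\cE}{\mathcal E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cV}{\mathcal V}
\newcommand{\cW}{\mathcal W}
\newcommand{\cA}{\mathcal A}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\sn}[1]{[\![#1]\!]}
\newcommand{\fl}[1]{\lfloor #1\rfloor}

\title{Sharp Rates for Conditioning Arbitrarily Degenerate Diffusions}
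\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A diffusion can be conditioned on an observation of its endpoint by a control learned from unconditioned simulations. We determine how often this control must be updated, with no ellipticity, bracket or density assumption on the diffusion. Suppose that the coefficients have $k$ derivatives, and that the observation has resolution $\delta$ and carries $\cI$ nats of information. For piecewise constant controls with $N$ updates, the worst-case relative entropy on path space is $\cI^{1-1/k}\delta^{-2/k}/N$, up to logarithms. For controls that are linear in iterated integrals between updates, it is $\delta^{-2}N^{-k}$, up to an arbitrarily small power of $N$. The upper bounds do not depend on the state dimension, and the lower bounds allow adaptive update times. In particular, smooth coefficients permit accuracy $\eta$ with $(\delta\eta)^{-o(1)}$ updates. The main tool is a high-order Tweedie formula whose regression target is one fixed functional of Brownian motion, the same for all equations.
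\end{abstract}

\section{Introduction}

Transition path sampling, inference for partially observed systems and guided generation all require samples of a diffusion given information about its endpoint \cite{BMS,Heng,Pid}. Usually only the unconditioned process can be simulated, and the steering has to be learned from those simulations.

Let $X$ be the $\R^n$-valued solution of
\begin{equation}\label{eq:sde}
dX_t=b(t,X_t)\,dt+\sigma(t,X_t)\,dB_t,\qquad X_0=0,\qquad 0\le t\le1,
\end{equation}
with a Brownian motion $B$ in $\R^d$, and let $Y$ be an observation of $X_1$. The rank of $\sigma$ is unrestricted and may vary. Given $Y=y$, a sampler with control $v$ and Brownian noise $W$ runs
\begin{equation}\label{eq:sampler}
d\widehat B_t=v_t(\widehat B,y)\,dt+dW_t,\qquad
d\widehat X_t=b(t,\widehat X_t)\,dt+\sigma(t,\widehat X_t)\,d\widehat B_t .
\end{equation}
The exact choice is the Doob drift $u$. Ayd{\i}n and Ba\c{s}ar \cite{AB} showed, under a square-integrability condition, that $u$ is a limit of regressions of Brownian increments on $(X_t,Y)$, even for singular $\sigma$. Their limit comes without a rate. An actual sampler evaluates the learned function $N$ times, so the usefulness of the method depends on how large $N$ must be.

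For a Brownian reference process, $u$ is a martingale under the conditioned law, and its variation is controlled by its energy. For a general degenerate equation this fails. The variation of $u$ then involves derivatives of the log-likelihood along Lie brackets of the coefficients, which do not appear in the energy. If $Y$ resolves $X_1$ at scale $\delta$, the evident bound on these derivatives is $1/\delta$, which suggests that $N$ must be of order $\delta^{-2}$.

We show that the correct order is $\delta^{-2/k}$, where $k$ is the number of derivatives of the coefficients. Smoothness alone suffices, however degenerate the equation is.

\section{Related Work and Contributions}

\subsection{Related Work}

Our starting point is \cite{AB}, and our first theorem analyses its increment loss. Pidstrigach et al.\ \cite{Pid} obtain unbiased targets from the Bismut--Elworthy--Li formula. Their targets use $\sigma^{-1}$ and the Jacobian of the flow. The reading of such losses as relative entropies appears in \cite{Heng,Pid}. Hypoelliptic bridges are studied in \cite{Li,BMS,GHS}.

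There is a detailed discretization theory for \emph{linear Gaussian} reference processes. It includes bounds on geometric grids \cite{Benton}, bounds in terms of Fisher information \cite{CDG} and of entropy or mutual information \cite{ABZ,AgB}, and samplers with polylogarithmically many steps \cite{CCDR,GCS}. These results are stronger than ours in their setting, but they rely on the Gaussian transition kernel. We take the geometric grid and the telescoping of martingale increments from this literature. We know of no earlier sharp rates for general nonlinear degenerate equations.

Integration by parts along brackets, and the nondegeneracy of Gram matrices of iterated integrals, are due to Kusuoka and Stroock \cite{KS}; see also \cite{Kusuoka}. Their formulae are exact and model-dependent, and they require the brackets to be uniformly finitely generated (the UFG condition). We truncate the expansion and let the observation absorb the remainder, in the spirit of the approximate integration by parts of Hairer and Mattingly \cite{HM}. The identity between energy and information is classical \cite{Follmer,ADI}, and Proposition~\ref{prop:filter} is a form of the filtering equation of \cite{FKK}. Controls that are linear in iterated integrals were studied in \cite{KLP,BBHRN}.

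\subsection{Contributions}

\begin{enumerate}
\item We bound the error of increment regression on the whole interval $[0,1]$ by $\cI^{1-1/k}\delta^{-2/k}/N$, up to logarithms, uniformly over all equations with $C^k$ coefficients (Theorem~\ref{thm:one}).
\item We give a least-squares loss, which uses no derivatives of the coefficients, whose error is $\delta^{-2}N^{-k+\alpha}$ for any prescribed $\alpha>0$ (Theorem~\ref{thm:high}).
\item We prove matching lower bounds for both classes of controls (Theorem~\ref{thm:lower}).
\item We construct a model-independent Tweedie formula whose worst-case trade-off between bias and variance is optimal among all functionals of the path (Theorem~\ref{thm:tweedie}).
\end{enumerate}
Section~\ref{sec:app} treats exact constraints and finite training sets.

\section{Notation}

Let $(\cF_t)$ be the filtration of $B$ and $\cG_t=\cF_t\vee\sigma(Y)$, both completed. We write $\PP^y$ for the law of $B$ given $Y=y$, and $\cI$ for the mutual information of $B$ and $Y$. Euclidean and Frobenius norms are $|\cdot|$, operator norms are $\|\cdot\|$, and $\|\cdot\|_p$ is the norm of $L^p(\PP)$. The spatial derivative is $\nabla$, the Malliavin derivative is $D$, and $D^*$ is the Skorokhod integral. The Jacobian of the flow from $s$ to $t$ is $J_{s,t}$, and $J_t=J_{0,t}$.

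Put $B^0_t=t$. A \emph{word} $w$ is a finite string over $\{0,\dots,d\}$. Its weight $\|w\|$ is its length plus its number of zeros. The iterated It\^o integrals are
\[
I_\varnothing(s,t)=1,\qquad I_{wj}(s,t)=\int_s^tI_w(s,r)\,dB^j_r .
\]
Let $\cW=\{w:\|w\|<k\}$, and let $I(s,t)$ be the column vector $(I_w(s,t))_{w\in\cW}$. The rescaled Brownian motion on $[t,t+\theta]$ is $B^{t,\theta}_s=\theta^{-1/2}(B_{t+\theta s}-B_t)$, $0\le s\le1$.

Unless stated otherwise, exponents $c$ depend only on $k$, and constants $C$ only on $k$ and on the bound $L$ below. Both may change from line to line.

\section{Loss Functions and Their Sharp Rates}\label{sec:main}

This section states the main results. Section~\ref{sec:ibp} describes the tools, and the appendices contain the proofs.

\begin{assumption}[Smoothness $k\ge1$]\label{ass:1}
Let $f=(b,\sigma)$. The derivatives $\partial_t^i\nabla^jf$ with $2i+j\le k$ exist, are continuous, and have norm at most $L(1+|x|)$. Those with $2i+j=k-1$ are $\frac12$-H\"older in $t$ with constant $L(1+|x|)$. Moreover $\|\nabla f\|\le L$.
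\end{assumption}

\begin{assumption}[Resolution $\delta\in(0,1{]}$]\label{ass:2}
Given $B$, the variable $Y$ has law $\pi(X_1,\cdot)$ on a Polish space. There is a Borel map $S(x,y)\in\R^n$ such that, for bounded Borel $\varphi$, the function $\pi\varphi(x)=\int\varphi(y)\pi(x,dy)$ is $C^1$ with gradient $\int\varphi(y)S(x,y)\pi(x,dy)$, and
\[
\|\langle S(x,\cdot),z\rangle\|_{L^p(\pi(x,\cdot))}\le\sqrt p\,|z|/\delta\qquad(x,z\in\R^n,\ p\ge2).
\]
\end{assumption}

\begin{remark}\label{rem:ex}
Assumption~\ref{ass:2} holds for $Y=G(\Phi(X_1)+\delta\xi)$, where $G$ is any Borel map, $\Phi:\R^n\to\R^m$ is $C^1$ and $1$-Lipschitz, and $\xi$ is an independent standard Gaussian vector. One takes
\[
S(x,y)=\delta^{-1}\nabla\Phi(x)^\top\E[\xi\mid G(\Phi(x)+\delta\xi)=y].
\]
It also holds for a label with finitely many values whose log-probabilities are $C^1$ and $\delta^{-1}$-Lipschitz. In that case $\cI$ is at most the logarithm of the number of labels.
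\end{remark}

Both assumptions are in force from now on. A \emph{control} is a progressively measurable functional $v_t(B,y)\in\R^d$ whose energy $\int_0^1|v_t|^2dt$ is finite Wiener-a.s.\ for almost every $y$, and integrable under the law of $(B,Y)$. If the energy explodes along \eqref{eq:sampler}, the sampler returns a failure symbol. Let $\QQ^{v,y}$ be the law of its output $\widehat B$. We measure the error by
\[
\cE(v)=\E\,\KL(\PP^Y\,\|\,\QQ^{v,Y}).
\]
This quantity accounts for failures, and it dominates the corresponding relative entropy of the state paths.

\begin{proposition}\label{prop:exact}
Let $u_t=\E[\sigma(t,X_t)^\top J_{t,1}^\top S(X_1,Y)\mid X_t,Y]$. Then $W=B-\int_0^\cdot u_t\,dt$ is a $(\cG_t)$-Brownian motion and $\cI=\frac12\E\int_0^1|u_t|^2dt$. For every control $v$,
\begin{equation}\label{eq:kl}
\cE(v)=\frac12\E\int_0^1|u_t-v_t|^2dt=\cI+\cL(v),\qquad
\cL(v):=\E\Big[\frac12\int_0^1|v_t|^2dt-\int_0^1\langle v_t,dB_t\rangle\Big].
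\end{equation}
\end{proposition}

We use the following grid, which depends on neither $\delta$ nor $\cI$. Let $M=2^q$ with $q\ge1$. For $0\le l<kq$, cut the \emph{level} $[1-2^{-l},1-2^{-l-1}]$ into $M$ equal cells. Add the last cell $[1-M^{-k},1]$. This gives points $0=t_0<\dots<t_N=1$ with $N=kqM+1$. For an integer $\kappa\ge1$, let $\cV_\kappa$ be the space of controls
\begin{equation}\label{eq:class}
v_t=\sum_{\|w\|<\kappa}c_{j,w}(X_{t_j},y)\,I_w(t_j,t),\qquad t_j\le t<t_{j+1}.
\end{equation}
The learned functions $c_{j,w}$ are evaluated once per cell. On $\cV_\kappa$, minimizing $\cL$ is a linear least-squares problem (Algorithm~\ref{alg}). On $\cV_1$ the loss equals, up to an additive constant,
\[
\frac12\sum_j(t_{j+1}-t_j)\,\E\Big|c_{j,\varnothing}(X_{t_j},Y)-\frac{B_{t_{j+1}}-B_{t_j}}{t_{j+1}-t_j}\Big|^2,
\]
which is the increment regression of \cite{AB} with window equal to the step. By \eqref{eq:kl}, the error of any $v\in\cV_\kappa$ is $\inf_{\cV_\kappa}\cE$ plus its excess training loss.

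\begin{algorithm}[t]
\caption{One training step at order $\kappa$}\label{alg}
\begin{algorithmic}[1]
\State Simulate a batch of unconditioned triples $(B,X,Y)$.
\State On each cell, compute the features $I_w(t_j,\cdot)$ for $\|w\|<\kappa$.
\State Evaluate the network at each $(t_j,X_{t_j},Y)$ and form $v$ by \eqref{eq:class}.
\State Descend on the batch average of $\frac12\int_0^1|v_t|^2dt-\int_0^1\langle v_t,dB_t\rangle$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Piecewise constant controls]\label{thm:one}
\[
\inf_{v\in\cV_1}\cE(v)\le C(d\log N)^c\,\frac{\cI^{1-1/k}\,\delta^{-2/k}}{N}.
\]
\end{theorem}

\begin{theorem}[High-order controls]\label{thm:high}
Let $\alpha\in(0,1]$ and $\kappa=\lceil2k(k+2)/\alpha\rceil$. There is $C'=C'(k,L,d,\alpha)$ such that
\[
\inf_{v\in\cV_\kappa}\cE(v)\le C'\,\delta^{-2}N^{-k+\alpha}.
\]
\end{theorem}

The quantity $\delta^{-2}N^{-k}$ is the mean-square error, in units of $\delta$, of a scheme of strong order $k/2$ with $N$ steps. Conditioning therefore needs essentially no more updates than such a scheme needs steps to simulate $X_1$ at the resolution of the observation.

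The lower bounds apply to a much larger class than \eqref{eq:class}.

\begin{definition}\label{def}
A control has \emph{order $\kappa$ and $N$ updates} if, almost surely, $[0,1]$ can be cut into at most $N$ intervals on each of which its coordinates are linear combinations of the functions $t\mapsto I_w(0,t)$, $\|w\|<\kappa$. The intervals and the coefficients may be random.
\end{definition}

By Chen's identity \eqref{eq:chen}, this includes $\cV_\kappa$.

\begin{theorem}[Lower bounds]\label{thm:lower}
For all $k,\kappa\ge1$ there are $L=L(k)$ and $c_0=c_0(k,\kappa)>0$ with the following properties, for $d=3$ and every $\delta\in(0,1]$.
\begin{enumerate}
\item[(a)] For each $0<H\le\delta^{-2/(k+1)}$ there is a model satisfying both assumptions, with $\cI\le H$, in which every control of order $1$ with $N$ updates has
\[
\cE(v)\ge c_0\min\{H,\ H^{1-1/k}\delta^{-2/k}/N\}.
\]
If $H\le1$, one can take an autonomous equation in $\R^4$ and a binary $Y$.
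\item[(b)] For each $N$ there is a model satisfying both assumptions in which every control of order $\kappa$ with $N$ updates has
\[
\cE(v)\ge c_0\min\{\delta^{-2/(k+1)},\ \delta^{-2}N^{-k}\}.
\]
\end{enumerate}
\end{theorem}

The first entries of these minima are also sharp, because $\cE(0)=\cI$ and because of \eqref{eq:infobound} below.

The upper bounds rest on a new regression target. Define
\begin{equation}\label{eq:gram}
\Gamma=\int_0^1I(0,s)I(0,s)^\top ds,\qquad g(s)=\Gamma^{-1}I(0,s),\qquad
\Xi^w=\big(D^*(g^we_i)\big)_{i=1}^d\quad(w\in\cW),
\end{equation}
where $(e_i)$ is the standard basis of $\R^d$. Thus $(g^w)$ is the family dual to $(I_w(0,\cdot))$ in $L^2[0,1]$. The functionals $\Xi^w$ depend only on $k$ and $d$, and \eqref{eq:explicit} gives them explicitly. For $k=1$ we get $\Xi^\varnothing=B_1$, the target of \cite{AB}.

\begin{theorem}[Tweedie formula of order $k$]\label{thm:tweedie}
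We have $\E|\Xi^\varnothing|^2\le Cd^c$ and, for $0\le t<t+\varepsilon\le1$,
\begin{equation}\label{eq:tweedie}
\Big\|u_t-\E\big[\varepsilon^{-1/2}\,\Xi^\varnothing(B^{t,\varepsilon})\,\big|\,X_t,Y\big]\Big\|_2\le Cd^c\,\frac{\varepsilon^{k/2}}{\delta}.
\end{equation}
Consequently, in every state dimension,
\begin{equation}\label{eq:infobound}
\cI\le Cd^c\,\delta^{-2/(k+1)}.
\end{equation}
Conversely, for $\varepsilon\le\delta^{2/(k+1)}$ there is an autonomous model with $d=4$ and $L=L(k)$ in which every $\cF_1$-measurable target $F$ with $\E|F|^2\le1/\varepsilon$ satisfies $\|u_0-\E[F\mid Y]\|_2\ge2^{-k-2}\varepsilon^{k/2}/\delta$.
\end{theorem}

\section{Applications}\label{sec:app}

\subsection{Exact Terminal Constraints}

For a noiseless condition, the absolute continuity assumed in \cite{AB} can fail even for smooth coefficients. An example is $dX_t=\chi(t)\,dB_t$ with $\chi\not\equiv0$ vanishing after time $\frac12$, conditioned on $X_1$. Nevertheless, one can always sample exactly from a nearby condition, with high probability and subpolynomially many updates.

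\begin{corollary}
Suppose that Assumption~\ref{ass:1} holds for every $k$, with constants $L_k$. Let $\Phi:\R^n\to\R^m$ be $C^1$ and $1$-Lipschitz, and let $\alpha,\eta\in(0,1)$. Given an input $Y^0$ distributed as $\Phi(X_1)$, put $Y=Y^0+\delta\xi$ with $\delta=\eta/\sqrt{2m}$. There is a control \eqref{eq:class} with $N\le C'(m/\eta)^\alpha$ whose output $\widehat X$ can be coupled with a copy $\widetilde X$ of $X$ so that
\[
\PP(\widehat X\ne\widetilde X)\le\eta,\qquad \E|\Phi(\widetilde X_1)-Y^0|^2\le\eta^2 .
\]
Its order depends only on $\alpha$, and $C'$ depends only on $\alpha$, $d$ and $(L_k)$.
\end{corollary}

\begin{proof}
Choose $k$ with $4/(k-1)\le\alpha$. By Remark~\ref{rem:ex} and Theorem~\ref{thm:high}, there is $v$ with $\cE(v)\le C'\delta^{-2}N^{1-k}$. Consecutive grid sizes have ratio at most $4$, so $\cE(v)\le\eta^2$ for some $N\le C'(m/\eta)^\alpha$. Given $(Y^0,Y)$, draw $\widetilde X$ from the conditional law of $X$ given $Y$, maximally coupled with $\widehat X$. Pinsker's inequality gives the first bound. The variables $\Phi(\widetilde X_1)$ and $Y^0$ are conditionally i.i.d.\ given $Y$, so their mean-square distance is at most $2\E|Y^0-Y|^2=\eta^2$.
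\end{proof}

\subsection{Finitely Many Training Paths}

The empirical loss is a negative log-likelihood. The standard argument of \cite{BC,Zhang} therefore applies, and the large variance of short increments causes no additional error.

\begin{corollary}
Let $\widehat v$ minimize the empirical loss of $R$ independent pairs $(B,Y)$ over a finite set $\cV\subset\cV_\kappa$. Let $\tau(v)$ be the total variation distance between $\PP^y$ and $\QQ^{v,y}$, averaged over $y$. Then
\[
\E\,\tau(\widehat v)^2\le\inf_{\cV_\kappa}\cE+\Big(\min_{\cV}\cL-\inf_{\cV_\kappa}\cL\Big)+\frac{2\log|\cV|}{R}.
\]
\end{corollary}

\begin{proof}
Let $\phi_v(B,y)$ be the density of the absolutely continuous part of $\QQ^{v,y}$ with respect to $\PP^y$, and let $a(v)=\E\sqrt{\phi_v}$. Then $\tau(v)^2\le1-a(v)^2\le-2\log a(v)$. The sum over $v\in\cV$ of $a(v)^{-R}\prod_i\phi_v(B_i,Y_i)^{1/2}$ has mean $|\cV|$. By Jensen's inequality,
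\[
\E\Big[\tfrac12\sum_i\log\phi_{\widehat v}(B_i,Y_i)-R\log a(\widehat v)\Big]\le\log|\cV|.
\]
Since $\widehat v$ maximizes the sum on the left, that sum has mean at least $-R\min_{\cV}\cE$. Now use \eqref{eq:kl}.
\end{proof}

\section{Integration by Parts and Predictable Representation}\label{sec:ibp}

For a vector field $V$ and the columns $\sigma_1,\dots,\sigma_d$ of $\sigma$, set
\[
\cA_jV=\nabla V\,\sigma_j-\nabla\sigma_j\,V,\qquad
\cA_0V=\partial_tV+\nabla V\,b-\nabla b\,V+\sum_{j=1}^d\Big(\tfrac12\nabla^2V(\sigma_j,\sigma_j)-\nabla\sigma_j\,\cA_jV\Big).
\]
For $w=w_1\cdots w_r$, let $\cA_w=\cA_{w_1}\cdots\cA_{w_r}$ act on $\sigma$ column by column. Define
\[
K^w_t=J_t^{-1}(\cA_w\sigma)(t,X_t),\qquad K_t=K^\varnothing_t,\qquad
\Lambda=J_1^\top S(X_1,Y),\qquad\lambda_t=\E[\Lambda\mid\cG_t].
\]
We will see that $u_t=K_t^\top\lambda_t$. So $u$ is the product of a martingale and a process with a stochastic Taylor expansion.

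\begin{lemma}\label{lem:ibp}
If $h\in\DD^{1,2}(L^2([0,1];\R^d))$ vanishes on $[0,t]$, then
\[
\E[D^*h\mid\cG_t]=\E\Big[\int_t^1\langle K_s^\top\Lambda,h_s\rangle\,ds\,\Big|\,\cG_t\Big].
\]
\end{lemma}

Choosing $h$ from the dual family \eqref{eq:gram} isolates one Taylor coefficient. No matrix that depends on the equation is inverted in constructing $h$, which is why degeneracy does no harm.

\begin{proposition}\label{prop:bracket}
For $w\in\cW$, $0\le t<t+\theta\le1$ and $p\ge2$,
\[
\Big\|\theta^{\|w\|/2}(K^w_t)^\top\lambda_t-\theta^{-1/2}\,\E[\Xi^w(B^{t,\theta})\mid\cG_t]\Big\|_p\le C_pd^c\,\theta^{k/2}/\delta .
\]
\end{proposition}

Since $\Xi^w$ is centered, its conditional mean is small unless $Y$ carries information about the window $[t,t+\theta]$. This is the source of the factor $\cI$ in Theorem~\ref{thm:one}. For Theorem~\ref{thm:high} we also differentiate such conditional means.

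\begin{proposition}\label{prop:filter}
For $\Psi\in\DD^\infty$, the martingale $\widehat\Psi_t=\E[\Psi\mid\cG_t]$ satisfies
\[
d\widehat\Psi_t=\big\langle\E[D_t\Psi+\Psi K_t^\top\Lambda\mid\cG_t]-\widehat\Psi_tu_t,\ dB_t-u_t\,dt\big\rangle .
\]
\end{proposition}

These three statements are proved in Appendix~\ref{app:tools}.

\section{Conclusion}

The worst-case number of updates needed to condition a diffusion is determined by the smoothness of its coefficients and by the resolution and information content of the observation. No nondegeneracy is needed.

Our errors are averaged over $Y$. We count evaluations of the learned function, and treat the dynamics between updates as exactly simulated. The lower bounds concern the controls of Definition~\ref{def} and do not cover all sampling algorithms. We have not optimized the dependence on $d$, nor addressed the size or training of the networks.

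\section{Impact Statement}

This is a theoretical study. Its results may make guided generation cheaper, for both beneficial and harmful uses of such models.

\appendix

\section{Background from Stochastic Analysis}\label{app:back}

We write $A\lesssim A'$ for $A\le Cd^cA'$. The constant may also depend on a fixed integrability exponent.

\paragraph{Moment bounds.} The Burkholder--Davis--Gundy (BDG) inequality holds in Hilbert space with universal constants. With Gronwall's lemma it gives $\|X_t\|_p\le C_p$ and $\|X_t-X_s\|_p\le C_p|t-s|^{1/2}$. For $s\le t$ and an $\cF_s$-measurable matrix $Z$, it also gives
\begin{equation}\label{eq:jac}
\|J_{s,t}Z\|_p\le C_p\|Z\|_p,\qquad\|J_{s,t}Z-Z\|_p\le C_p(t-s)^{1/2}\|Z\|_p .
\end{equation}
None of these constants depends on $n$. By Assumption~\ref{ass:2}, every $\cF_1$-measurable matrix $Z$ with $n$ rows satisfies
\begin{equation}\label{eq:score}
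\|Z^\top\Lambda\|_p\le\sqrt p\,\delta^{-1}\|J_1Z\|_p\qquad(p\ge2).
\end{equation}

\paragraph{Markov property.} Given $X_t$, the field $\cF_t$ is independent of the pair formed by $Y$ and the increments of $B$ after $t$. For any integrable function $F$ of this pair and $X_t$, it follows that
\begin{equation}\label{eq:markov}
\E[F\mid\cG_t]=\E[F\mid X_t,Y].
\end{equation}

\paragraph{Malliavin calculus.} We use the following facts from \cite[Chapters 1--2]{Nualart}. One has $D_sX_1=J_1K_s$, $\E[F\,D^*h]=\E\langle DF,h\rangle$ and $D^*(Fh)=F\,D^*h-\langle DF,h\rangle$. The operator $D^*$ maps $\DD^\infty(L^2)$ to $\DD^\infty$. If a matrix has entries in $\DD^\infty$ and its inverse has all moments, then the inverse has entries in $\DD^\infty$. If $F$ lies in the sum of the Wiener chaoses of order at most $r$, then $\E\|DF\|_{L^2}^2\le r\E F^2$ and $\|F\|_p\le p^{r/2}\|F\|_2$ for $p\ge2$. The latter bound (hypercontractivity) also holds for Hilbert-valued $F$, and it implies $\|F\|_2\le C_r\|F\|_1$.

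\paragraph{Iterated integrals.} For $a\le s\le t$, induction on the word gives
\begin{equation}\label{eq:chen}
I_w(a,t)=\sum_{w=w'w''}I_{w'}(a,s)I_{w''}(s,t),\qquad
D^i_sI_w(a,t)=\sum_{w=w'iw''}I_{w'}(a,s)I_{w''}(s,t).
\end{equation}
The first identity reads $I(a,t)=U_{a,s}I(s,t)$, where $U_{a,s}$ has entry $I_{w'}(a,s)$ at position $(w'w'',w'')$ and zeros elsewhere. Since $(U_{a,s}-\mathrm{Id})^k=0$, the inverse of $U_{a,s}$ is a polynomial in $U_{a,s}$.

Call a random variable \emph{tame} if its $L^p$ norm is at most $(dp)^c$ for all $p\ge2$. Sums of $Cd^c$ tame variables and products of $c$ tame variables are tame. By hypercontractivity and Doob's inequality, $\sup_{s\le1}|I(0,s)|$ and $\sup_{s\le1}\|U_{0,s}^{-1}\|$ are tame.

\paragraph{Changes of measure.} Suppose that, under a law on Wiener space, the coordinate process is a Brownian motion plus an adapted drift $u$ of finite expected energy. Then this law is absolutely continuous with respect to Wiener measure, with relative entropy $\frac12\E\int|u|^2$ \cite{Follmer}, \cite[Chapter 7]{LS}. By Girsanov's theorem and localization, $\QQ^{v,y}$ has, away from the failure symbol, the Wiener density $\exp(\int\langle v,dB\rangle-\frac12\int|v|^2)$. Finally, suppose that a Brownian motion has the predictable representation property in some filtration. After an absolutely continuous change of measure, its martingale part has the same property \cite[Theorem III.5.24]{JS}.

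\section{Proofs of the Results in Section~\ref{sec:ibp} and of the Tweedie Formula}\label{app:tools}

\subsection{Auxiliary Results}

The first lemma is a version of an estimate in \cite{KS}. We include a proof that tracks the dependence on $d$ and $p$.

\begin{lemma}\label{lem:gram}
The matrix $\Gamma$ is almost surely invertible. The variables $\|\Gamma^{-1}\|$, $\sup_s|g(s)|$ and $|\Xi^w|$ are tame.
\end{lemma}

\begin{proof}
Let $w$ have nonzero letters $i_1,\dots,i_r$, with runs of $a_0,\dots,a_r$ zeros before, between and after them. Then
\[
I_w(0,s)=\int_{0<s_1<\dots<s_r<s}\ \prod_{l=0}^r\frac{(s_{l+1}-s_l)^{a_l}}{a_l!}\,dB^{i_1}_{s_1}\cdots dB^{i_r}_{s_r},\qquad s_0=0,\quad s_{r+1}=s .
\]
Different sequences $(i_1,\dots,i_r)$ give orthogonal variables. For a fixed sequence, the kernels are linearly independent functions of $(s_1,\dots,s_r,s)$. So $\E\Gamma$ is block diagonal, with positive definite blocks from a finite list that depends only on $k$. Hypercontractivity and the Paley--Zygmund inequality now give $\gamma=\gamma(k)\in(0,1)$ with
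\[
\PP(z^\top\Gamma z\ge\gamma|z|^2)\ge\gamma\qquad\text{for all }z.
\]

Fix a unit vector $z$ and cut $[0,1]$ into $m$ equal intervals. Consider the one starting at $a$. Given $\cF_a$, its contribution to $z^\top\Gamma z$ has the law of $m^{-1}z'^\top\Gamma z'$ with $z'_w=m^{-\|w\|/2}(U_{0,a}^\top z)_w$ held fixed. The contribution is therefore at least $\gamma m^{-k}\|U_{0,a}^{-1}\|^{-2}$ with conditional probability at least $\gamma$. For the tame variable $\Theta=\|\Gamma\|+\sup_a\|U_{0,a}^{-1}\|$, we obtain
\[
\PP(z^\top\Gamma z<\gamma m^{-k-2},\ \Theta\le m)\le e^{-\gamma m}.
\]
On $\{\Theta\le m\}$ the quadratic form is $2m$-Lipschitz on the unit sphere. A net of mesh $\gamma m^{-k-3}/4$ gives, with $\nu=|\cW|\le Cd^c$,
\[
\PP\big(\|\Gamma^{-1}\|>2m^{k+2}/\gamma\big)\le\PP(\Theta>m)+(12m^{k+3}/\gamma)^{\nu}e^{-\gamma m}.
\]
The last term is at most $e^{-\gamma m/2}$ when $m\ge C\nu^2$. Hence $\|\Gamma^{-1}\|^{1/(k+2)}$ has $L^p$ norm at most $C(\nu^2+\|\Theta\|_p+p)$, with $C$ depending only on $k$. So $\|\Gamma^{-1}\|$ and $\sup|g|$ are tame.

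The product rule for $D^*$ gives, for the $i$th coordinates,
\begin{equation}\label{eq:explicit}
(\Xi^{w,i})_{w\in\cW}=\Gamma^{-1}\int_0^1I(0,s)\,dB^i_s+\Gamma^{-1}\int_0^1(D^i_s\Gamma)\,\Gamma^{-1}I(0,s)\,ds .
\end{equation}
The It\^o integral and $\|D\Gamma\|_{L^2}$ are tame by hypercontractivity. This proves the last claim.
\end{proof}

For $\|w\|\le k$ and $a\le s$, define the Taylor remainder
\begin{equation}\label{eq:taylor}
R^w_{a,s}=K^w_s-\sum_{w':\,\|w'w\|<k}I_{w'}(a,s)K_a^{w'w}.
\end{equation}

\begin{lemma}\label{lem:taylor}
For every $p\ge2$, $\ \|J_1R^w_{a,s}\|_p\lesssim(s-a)^{(k-\|w\|)/2}$.
\end{lemma}

\begin{proof}
By \eqref{eq:jac} it suffices to bound $r^w_s=J_sR^w_{a,s}$. Each column of $V=\cA_w\sigma$ is a sum of at most $Cd^c$ multilinear expressions in derivatives $\partial_t^i\nabla^jf$ with $2i+j\le\|w\|$. Hence $|V|\lesssim(1+|x|)^c$. This settles the case $\|w\|=k$, where $r_s^w=V(s,X_s)$.

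If $\|w\|=k-1$, then $r^w_s=V(s,X_s)-J_{a,s}V(a,X_a)$. Assumption~\ref{ass:1} gives
\[
|V(s,x)-V(a,x')|\lesssim(1+|x|+|x'|)^c\big(|x-x'|+(s-a)^{1/2}\big),
\]
and the moment bounds prove the claim.

If $\|w\|\le k-2$, It\^o's formula gives $dK^w=\sum_{j=0}^dK^{jw}dB^j$. Therefore $dR^w_{a,s}=\sum_{j=0}^dR^{jw}_{a,s}\,dB^j_s$, and
\[
dr^w=\Big(\nabla b\,r^w+r^{0w}+\sum_{j\ge1}\nabla\sigma_j\,r^{jw}\Big)ds+\sum_{j\ge1}\big(\nabla\sigma_j\,r^w+r^{jw}\big)dB^j,\qquad r^w_a=0 .
\]
Since $\sum_{j\ge1}|\nabla\sigma_j\,r|^2\le L^2|r|^2$, BDG and Gronwall's lemma yield
\[
\|r^w_s\|_p\lesssim(s-a)\sup_{a\le t\le s}\|r^{0w}_t\|_p+(s-a)^{1/2}\max_{j\ge1}\sup_{a\le t\le s}\|r^{jw}_t\|_p .
\]
Downward induction on $\|w\|$ finishes the proof.
\end{proof}

Let $\cI_t$ be the mutual information of $B_{[0,t]}$ and $Y$. It increases from $0$ to $\cI$.

\begin{lemma}\label{lem:info}
Let $F$ be a centered tame functional of $B^{t,\theta}$, let $\zeta=\E[F\mid\cG_t]$, and let $\Theta$ be tame. For every $p\ge2$,
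\[
\E[\Theta^2\zeta^2]\le(dp)^c\big(\cI_{t+\theta}-\cI_t+e^{-p/2}\big).
\]
\end{lemma}

\begin{proof}
By the chain rule, $\cI_{t+\theta}-\cI_t$ is the expected relative entropy, with respect to Wiener measure, of the law of $B^{t,\theta}$ given $\cG_t$. By Markov's inequality there is $A=(dp)^c$ such that $|F|$ and $|\Theta|$ each exceed $A$ with probability at most $e^{-p}$. Apply Pinsker's inequality to $F1_{|F|\le A}$ and Cauchy--Schwarz to the rest of $F$. This gives
\[
\E\zeta^2\le4A^2(\cI_{t+\theta}-\cI_t)+2\|F\|_4^2\,e^{-p/2}.
\]
Finally, $\E[\Theta^2\zeta^2]\le A^2\E\zeta^2+\|\Theta\|_8^2\|F\|_8^2\,e^{-p/2}$.
\end{proof}

\subsection{Integration by Parts and Its Consequences}

\begin{proof}[Proof of Lemma~\ref{lem:ibp}]
Let $\varphi$ be bounded and Borel. Let $F$ be a bounded smooth cylindrical $\cF_t$-measurable variable, so that $\langle DF,h\rangle=0$. The function $\pi\varphi$ has a bounded continuous gradient. Duality and Assumption~\ref{ass:2} give
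\begin{align*}
\E[F\varphi(Y)D^*h]=\E[F\,\pi\varphi(X_1)\,D^*h]
&=\E\Big[F\int_t^1\langle\nabla\pi\varphi(X_1),J_1K_sh_s\rangle\,ds\Big]\\
&=\E\Big[F\varphi(Y)\int_t^1\langle\Lambda,K_sh_s\rangle\,ds\Big].
\end{align*}
The products $F\varphi(Y)$ generate $\cG_t$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:exact}]
By \eqref{eq:markov}, $u_t=K_t^\top\lambda_t$. By \eqref{eq:jac} and \eqref{eq:score},
\begin{equation}\label{eq:crude}
\|u_t\|_2\le C/\delta .
\end{equation}
Lemma~\ref{lem:ibp} with $h=1_{[t,t']}e_i$ shows that $W$ is a continuous $(\cG_t)$-martingale. It is a Brownian motion by L\'evy's theorem.

The martingale property amounts to countably many identities, so it also holds under $\PP^y$ for almost every $y$. By Appendix~\ref{app:back}, $\PP^y$ is absolutely continuous with respect to Wiener measure, with relative entropy equal to half the conditional expected energy of $u$. Averaging over $y$ gives the formula for $\cI$. The density of $\QQ^{v,y}$ then gives $\cE(v)=\cI+\cL(v)$. Substituting $dB=dW+u\,dt$ in $\cL(v)$ gives the other equality in \eqref{eq:kl}.
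\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:bracket}]
Evaluate $g$ at $B^{t,\theta}$. Let $h_{t+\theta s}=\theta^{-1}g^w(s)e_i$ for $s\in[0,1]$, and $h=0$ elsewhere. Then $D^*h=\theta^{-1/2}\Xi^{w,i}(B^{t,\theta})$. By \eqref{eq:taylor}, Brownian scaling and the duality of $g$ and $I$,
\[
\int_t^{t+\theta}K_rh_r\,dr=\theta^{\|w\|/2}K^w_te_i+\int_0^1g^w(s)R^\varnothing_{t,t+\theta s}e_i\,ds .
\]
Apply Lemma~\ref{lem:ibp}. The inner product of $\Lambda$ with the last integral has $L^p$ norm $\lesssim\theta^{k/2}/\delta$, by \eqref{eq:score}, H\"older's inequality and Lemmas~\ref{lem:gram} and~\ref{lem:taylor}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:filter}]
The law of $(B,Y)$ is absolutely continuous with respect to the product of its marginals. Under the product, the completed filtration generated by $B$ and $Y$ is right-continuous, and $B$ has the predictable representation property. By Appendix~\ref{app:back}, $W$ has this property in $(\cG_t)$. So $d\widehat\Psi=\langle H,dW\rangle$ for a square-integrable $H$, and
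\[
\E[\Psi(W_{t'}-W_t)\mid\cG_t]=\E\Big[\int_t^{t'}H_s\,ds\,\Big|\,\cG_t\Big].
\]
Lemma~\ref{lem:ibp} with $h=\Psi1_{[t,t']}e_i$ gives the same identity with $H_s$ replaced by
\[
H'_s=\E[D_s\Psi+\Psi K_s^\top\Lambda\mid\cG_s]-\widehat\Psi_su_s .
\]
Thus $\int_0^\cdot(H-H')\,ds$ is a continuous martingale of finite variation, and it vanishes.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tweedie}]
The moment bound follows from Lemma~\ref{lem:gram}. Estimate \eqref{eq:tweedie} is Proposition~\ref{prop:bracket} for $w=\varnothing$, combined with \eqref{eq:markov}. Taking $\varepsilon=\min\{\delta^{2/(k+1)},1-t\}$ gives $\E|u_t|^2\lesssim1/\varepsilon$. Integrate this over $[0,1-\delta^2]$ and use \eqref{eq:crude} on the remaining interval. This proves \eqref{eq:infobound}.

For the converse, let $\rho=\sqrt\varepsilon/2$. Let $\psi:\R^3\to[0,1]$ be smooth and supported in the unit ball, with $\psi(0)=1$. Take $X=(B,Z)$ with
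\[
dZ_t=\rho^k\,\psi\big((B^1_t,B^2_t,B^3_t)/\rho\big)\,dB^4_t,\qquad Y=Z_1+\delta\xi .
\]
Both assumptions hold with $L=L(k)$. Three-dimensional Brownian motion spends expected total time $\rho^2$ in the centered ball of radius $\rho$. So $\|Z_1\|_2\le\rho^{k+1}\le\delta$ and $\|Y\|_2\le2\delta$.

The fourth coordinate of $u_0$ is $\rho^k\delta^{-1}\E[\xi\mid Y]$, so $\E[u_0^4Y]=\rho^k$. The fourth coordinate of $F$ satisfies $\E[F^4Y]=\E[F^4Z_1]\le\varepsilon^{-1/2}\rho^{k+1}=\rho^k/2$. By Cauchy--Schwarz, $\|u_0-\E[F\mid Y]\|_2\ge\rho^k/(4\delta)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:one}}

Let $\fl s$ be the left endpoint of the cell containing $s$. We estimate the error of $v_s=u_{\fl s}$, which belongs to $\cV_1$.

Fix an integer $0\le r\le q$ and cut each level into $2^r$ equal \emph{blocks}. Consider a block $[a,\bar a]$ of length $\theta$. Then $\theta\le2^{-r}$ and $\bar a+\theta\le1$, and its cells have length $\Delta=\theta2^r/M$. For an $(\cF_t)$-adapted matrix process $P$, define the seminorm
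\[
\sn P^2=\E\int_a^{\bar a}\big|P_s^\top\lambda_s-P_{\fl s}^\top\lambda_{\fl s}\big|^2ds .
\]
We must bound $\sn K$.

\paragraph{Step 1: one Taylor term.}
Let $[a',\bar a']\subset[a,\bar a]$ be a union of cells, of length $\theta'$. Fix $w\in\cW$ and put $\iota_s=\theta'^{-\|w\|/2}I_w(a',s)$. Let $Z$ be an $\cF_{a'}$-measurable matrix with all moments. We claim that
\begin{equation}\label{eq:piece}
\sn{1_{[a',\bar a')}\,\iota Z}^2\le\Delta\,\E\big[\Theta^2|Z^\top\lambda_{\bar a'}|^2\big],\qquad
\Theta^2:=2\sup_{[a',\bar a']}\iota^2+\frac2\Delta\int_{a'}^{\bar a'}(\iota_s-\iota_{\fl s})^2ds .
\end{equation}
Here $\Theta$ is tame, because $\|\iota_s-\iota_{\fl s}\|_p\le p^c(\Delta/\theta')^{1/2}$.

The process $m_s=Z^\top\lambda_s$ is a $(\cG_s)$-martingale on $[a',\bar a']$. Write
\[
\iota_sm_s-\iota_{\fl s}m_{\fl s}=(\iota_s-\iota_{\fl s})\,m_s+\iota_{\fl s}(m_s-m_{\fl s}).
\]
In the mean square of the first term, conditional Jensen allows us to replace $m_s$ by $m_{\bar a'}$. For the second term, let $A_t=\sup_{a'\le s\le t}\iota_s^2$. If $t_j\le s<t_{j+1}$, then
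\[
\E\big[\iota_{t_j}^2|m_s-m_{t_j}|^2\big]\le\E\big[A_{t_j}(|m_{t_{j+1}}|^2-|m_{t_j}|^2)\big]\le\E\big[A_{t_{j+1}}|m_{t_{j+1}}|^2\big]-\E\big[A_{t_j}|m_{t_j}|^2\big].
\]
The right side telescopes, and \eqref{eq:piece} follows.

\paragraph{Step 2: fine scales.}
For $0\le j\le q-r$, cut the block into $2^j$ intervals of length $\theta_j=2^{-j}\theta$. On such an interval $[a',\bar a')$, put
\[
P^j_s=\sum_{w\in\cW}I_w(a',s)K^w_{a'} .
\]
For $j\ge1$, let $a''$ be the left endpoint of the parent interval. By \eqref{eq:chen} and \eqref{eq:taylor},
\[
P^j_s-P^{j-1}_s=\sum_{w\in\cW}I_w(a',s)R^w_{a'',a'}\qquad\text{on }[a',\bar a').
\]
Apply \eqref{eq:piece} with $Z=\theta_j^{\|w\|/2}R^w_{a'',a'}$. By \eqref{eq:score} and Lemma~\ref{lem:taylor}, $\|Z^\top\lambda_{\bar a'}\|_4\le\|Z^\top\Lambda\|_4\lesssim\theta_j^{k/2}/\delta$. Squared seminorms add over disjoint intervals, so
\[
\sn{P^j-P^{j-1}}^2\lesssim2^j\Delta\,\theta_j^k\,\delta^{-2}\le\Delta\,\theta^k\delta^{-2}.
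\]
The last remainder $K_s-P_s^{q-r}=R^\varnothing_{\fl s,s}$ vanishes at grid points. Its squared seminorm is $\lesssim\theta\Delta^k\delta^{-2}\le\Delta\theta^k\delta^{-2}$. The triangle inequality gives
\begin{equation}\label{eq:fine}
\sn{K-P^0}^2\lesssim q^2\Delta\,\theta^k\delta^{-2}.
\end{equation}

\paragraph{Step 3: the coarse scale.}
Apply \eqref{eq:piece} on the whole block with $Z_w=\theta^{\|w\|/2}K^w_a$. Inverting \eqref{eq:taylor} gives
\[
Z_w=\sum_{w'\in\cW}Q_{ww'}\,\theta^{\|w'\|/2}\big(K^{w'}_{\bar a}-R^{w'}_{a,\bar a}\big),
\]
where $Q$ is the tame matrix $(U_{0,1}^{-1})^\top$ evaluated at $B^{a,\theta}$. Use Proposition~\ref{prop:bracket} on $[\bar a,\bar a+\theta]$ for the terms $K^{w'}_{\bar a}$. Use \eqref{eq:score} and Lemma~\ref{lem:taylor} for the remainders. We obtain
\[
Z_w^\top\lambda_{\bar a}=\theta^{-1/2}\sum_{w'}Q_{ww'}\,\E[\Xi^{w'}(B^{\bar a,\theta})\mid\cG_{\bar a}]+E_w,\qquad\|E_w\|_4\lesssim\theta^{k/2}/\delta .
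\]
The coordinates of $\Xi^{w'}$ are centered and tame. Apply Lemma~\ref{lem:info} with $p=2(k+1)q$, so that $e^{-p/2}\le M^{-k-1}$. Together with \eqref{eq:fine} this gives
\begin{equation}\label{eq:block}
\sn K^2\lesssim q^c\,\frac{2^r}{M}\Big(\cI_{\bar a+\theta}-\cI_{\bar a}+M^{-k-1}+\theta^{k+1}\delta^{-2}\Big).
\end{equation}

\paragraph{Step 4: summation.}
Within one level the windows $[\bar a,\bar a+\theta]$ do not overlap. So the information terms in \eqref{eq:block} sum to at most $kq\cI$. There are $kq2^r$ blocks, and $2^rM^{-k-1}\le2^{-rk}\delta^{-2}$. Also $\sum\theta^{k+1}\le2^{-rk}$. By \eqref{eq:crude}, the last cell contributes at most $CM^{-k}\delta^{-2}\le C(2^r/M)2^{-rk}\delta^{-2}$. By \eqref{eq:kl},
\[
\cE(v)\lesssim q^c\,\frac{2^r}{M}\big(\cI+2^{-rk}\delta^{-2}\big)\qquad\text{for every }0\le r\le q .
\]

We may assume $\cI>0$. Let $x=(\cI\delta^2)^{-1/k}$, which is at least $1/C$ by \eqref{eq:crude}. If $x\le M$, take the least $r\ge0$ with $2^r\ge x$. Then $\cE(v)\lesssim q^c\cI x/M$. If $x>M$, the zero control has error $\cI\le\cI x/M$. Since $\cI x=\cI^{1-1/k}\delta^{-2/k}$ and $N=kqM+1$, the theorem follows.\qed

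\section{Proof of Theorem~\ref{thm:high}}

We construct an algebra of processes that contains $u$ and is closed under It\^o differentiation, both up to a small error. No further derivatives of the coefficients are used in the iteration.

Put $\beta=\alpha/(2k)$. We may assume $M^\beta\ge2$, since for bounded $M$ the zero control suffices by \eqref{eq:crude}. Fix a cell $[t,t+\Delta]$ other than the last, and let $\theta=M^\beta\Delta$. Then $t+\theta\le1$ and $\theta\le M^{\beta-1}$. Set
\[
\varrho=\theta^{(k+1)/2}/\delta .
\]

\paragraph{Step 1: rescaling.}
In Steps 1--4, the symbols $B$, $I_w$, $D$ and $D^*$ refer to $B^{t,\theta}$, and $\cG_s$ stands for $\cG_{t+\theta s}$. Put
\[
\ell_s=\theta^{1/2}K_{t+\theta s}^\top\Lambda,\qquad
\ell^w=\theta^{(1+\|w\|)/2}(K_t^w)^\top\Lambda,\qquad
\bar u_s=\theta^{1/2}u_{t+\theta s}=\E[\ell_s\mid\cG_s].
\]
Lemma~\ref{lem:ibp} and Proposition~\ref{prop:filter} hold in these variables, with $\ell$ and $\bar u$ in place of $K^\top\Lambda$ and $u$.

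Write $O(x)$ for a term whose $L^p$ norm is at most $C'_px$ for every $p<\infty$, uniformly in $s$. The constants may depend on $k,L,d$ and on the fixed Brownian functionals involved. They do not depend on $n,t,\theta,\delta$. By \eqref{eq:score} and Lemma~\ref{lem:taylor},
\begin{equation}\label{eq:ell}
\ell_s=\sum_{w\in\cW}I_w(0,s)\,\ell^w+O(\varrho),\qquad0\le s\le1 .
\end{equation}

\paragraph{Step 2: a stable class of functionals.}
Let $\mathcal C$ consist of the finite sums of products $PF$. Here $P$ is a polynomial in iterated integrals $I_w(0,\frac12)$ of any weight, and $F\in\DD^\infty$ depends only on the increments over $[\frac12,1]$. The class has two closure properties.

First, by \eqref{eq:chen}, each $I_w(s,\frac12)$ is a polynomial in iterated integrals over $[0,s]$ and $[0,\frac12]$. Hence, for $\Psi\in\mathcal C$ and $s<\frac12$,
\begin{equation}\label{eq:DPsi}
D^i_s\Psi=\sum_lP_l(s)\Psi_l .
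\end{equation}
The sum is finite, each $\Psi_l$ lies in $\mathcal C$, and each $P_l(s)$ is a fixed polynomial in the integrals $I_w(0,s)$.

Second, let $\Gamma'=\int_{1/2}^1I(\frac12,r)I(\frac12,r)^\top dr$. This is a diagonally rescaled copy of $\Gamma$, so its inverse has entries in $\DD^\infty$ by Lemma~\ref{lem:gram}. Define
\[
\tilde g(r)=1_{[1/2,1]}(r)\,(U_{0,1/2}^{-1})^\top\,\Gamma'^{-1}I(\tfrac12,r),\qquad T_{w,i}\Psi=D^*(\Psi\tilde g^we_i).
\]
Then $\int_0^1\tilde g(r)I(0,r)^\top dr=\mathrm{Id}$. Since $\tilde g$ is supported in $[\frac12,1]$, factors determined by time $\frac12$ can be taken out of $D^*$. Therefore $T_{w,i}\mathcal C\subset\mathcal C$.

\paragraph{Step 3: a stable algebra of processes.}
Let $\mathfrak A$ be the algebra of processes on $[0,\frac12]$ generated by all $I_w(0,s)$ and all $\widehat\Psi_s=\E[\Psi\mid\cG_s]$ with $\Psi\in\mathcal C$. Each element of $\mathfrak A$ is $O(1)$.

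For $s\le\frac12$, Lemma~\ref{lem:ibp} and \eqref{eq:ell} give $\E[T_{w,i}\Psi\mid\cG_s]=\E[\Psi\ell^{w,i}\mid\cG_s]+O(\varrho)$. Using \eqref{eq:ell} again,
\begin{equation}\label{eq:close}
\E[\Psi\ell^i_s\mid\cG_s]=\sum_{w\in\cW}I_w(0,s)\,\E[T_{w,i}\Psi\mid\cG_s]+O(\varrho).
\end{equation}
The choice $\Psi=1$ shows that $\bar u^i\in\mathfrak A+O(\varrho)$.

Suppose that $\varrho\le1$. Then $\mathfrak A+O(\varrho)$ is closed under products. By Proposition~\ref{prop:filter}, \eqref{eq:DPsi} and \eqref{eq:close}, the coefficients of $ds,dB^1,\dots,dB^d$ in $d\widehat\Psi$ belong to $\mathfrak A+O(\varrho)$. The same is true of $dI_w$. Indeed, its It\^o integrals are limits of Riemann sums, so they are unchanged in the larger filtration. By It\^o's formula, every $A\in\mathfrak A$ satisfies
\begin{equation}\label{eq:hier}
dA_s=\sum_{j=0}^d\big(A^{(j)}_s+O(\varrho)\big)\,dB^j_s\qquad\text{with }A^{(j)}\in\mathfrak A .
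\end{equation}
The error terms are adapted. The expression for $A^{(j)}$ in the generators is determined by that for $A$, independently of the model.

\paragraph{Step 4: expansion.}
Still assuming $\varrho\le1$, we claim that for every integer $\kappa'$ and every $A\in\mathfrak A$ there are $A^{(w)}\in\mathfrak A$ with
\begin{equation}\label{eq:expand}
A_s=\sum_{\|w\|<\kappa'}A^{(w)}_0I_w(0,s)+O(s^{\kappa'/2}+\varrho),\qquad0<s\le\tfrac12 .
\end{equation}
This is trivial for $\kappa'\le0$. Since $dB=dW+\bar u\,ds$ and $\bar u=O(1)$, BDG and H\"older's inequality give, for adapted $Z$ and $0\le j\le d$,
\[
\Big\|\int_0^sZ_r\,dB^j_r\Big\|_p\le C'_p\,s^{\|j\|/2}\sup_{r\le s}\|Z_r\|_{2p}.
\]
For $\kappa'\ge1$, integrate \eqref{eq:hier} and expand each $A^{(j)}$ to order $\max\{\kappa'-\|j\|,0\}$. This proves \eqref{eq:expand} by induction.

\paragraph{Step 5: the control.}
Each $A_0^{(w)}$ is a polynomial in variables $\widehat\Psi_0$. By \eqref{eq:markov}, it is a function of $(X_t,Y)$. Apply \eqref{eq:expand} with $\kappa'=\kappa$ to the elements of $\mathfrak A$ that approximate $\bar u$. The cell corresponds to $s\le M^{-\beta}\le\frac12$. Undoing the scaling, we obtain $v$ of the form \eqref{eq:class} on this cell, with
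\[
\E|u_r-v_r|^2\le C'\theta^{-1}(M^{-\beta\kappa}+\varrho^2),\qquad t\le r<t+\Delta .
\]
If $\varrho>1$, then $\bar u=O(\varrho)$ by \eqref{eq:close}, and $v=0$ satisfies the same bound. The cell therefore contributes at most $C'(M^{-\beta\kappa}+\Delta\,\theta^k\delta^{-2})$.

On the last cell take $v=0$ and use \eqref{eq:crude}. Summing over cells,
\[
\cE(v)\le C'\big(NM^{-\beta\kappa}+M^{-(1-\beta)k}\delta^{-2}\big).
\]
Now $\beta\kappa\ge k+2$, $\beta k=\alpha/2$ and $N=kM\log_2M+1$. So the right side is at most $C'\delta^{-2}N^{-k+\alpha}$.\qed

\section{Proof of Theorem~\ref{thm:lower}}

In the examples, the direction of the noise that is informative about $Y$ rotates on the time scale $\rho^2$.

\subsection{The Model}

Let $A\ge4$ be a constant, chosen below in terms of $\kappa$. Take
\begin{equation}\label{eq:par}
0<\rho^2\le\frac{\delta^{2/(k+1)}}{4A},\qquad h=\frac{\rho^{2k}}{\delta^2},\qquad m=\lceil Ah\rceil .
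\end{equation}
Then $m\rho^2\le A(4A)^{-k-1}+(4A)^{-1}\le\frac12$. Fix a smooth $\chi:\R\to[0,1]$ that is supported in $[0,1]$ and equals $1$ on $[\frac14,\frac34]$. Put $\chi_l(t)=\chi(mt-l+1)$ for $1\le l\le m$. Let $X=(B,Z)\in\R^{3+m}$, where
\[
dZ^l_t=\rho^k\chi_l(t)\big(\cos(B^1_t/\rho)\,dB^2_t+\sin(B^1_t/\rho)\,dB^3_t\big).
\]
If $m=1$ we take $\chi_1\equiv1$ instead, so that the equation is autonomous. Given $B$, let $Y^1,\dots,Y^m\in\{\pm1\}$ be independent, with
\[
\PP(Y^l=y\mid B)=\big(1+e^{-yZ^l_1/\delta}\big)^{-1}.
\]

At each time at most one $\chi_l$ is nonzero. The derivative $\partial_t^i\nabla^j$ of the $Z$-rows of $\sigma$ is bounded by a constant times $\rho^{k-j}m^i\le\rho^{k-j-2i}$. When $2i+j=k-1$, it is of size $\rho$ and its time derivative is of size at most $1/\rho$, so it is uniformly $\frac12$-H\"older. Hence Assumption~\ref{ass:1} holds with $L=L(k)$.

The nonzero coordinates of the score are $S^l=\delta^{-1}Y^l/(1+e^{Y^lZ_1^l/\delta})$. Given $X_1$ they are independent, centered and bounded by $1/\delta$. Convex comparison with random signs and Khintchine's inequality give Assumption~\ref{ass:2}.

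We have $\E(Z^l_1/\delta)^2\le h/m\le1/A$. Compare the conditional law of each $Y^l$ with the uniform law, and bound relative entropy by $\chi^2$-divergence. This gives
\[
\cI\le\sum_l\E\tanh^2\big(Z^l_1/(2\delta)\big)\le h .
\]
The logistic function is $\frac14$-Lipschitz, so
\begin{equation}\label{eq:near}
\E|\delta S^l-Y^l/2|^2\le1/(16A).
\end{equation}

Let $\gamma^l_t=\E[\delta S^l\mid\cG_t]$. The Jacobian fixes every vector whose first coordinate vanishes. Call the middle half of $[\frac{l-1}m,\frac lm]$ the $l$th \emph{plateau}. On it, the last two coordinates of $u$ are
\begin{equation}\label{eq:urot}
(u^2_t,u^3_t)=\sqrt h\,\gamma^l_t\,\big(\cos(B^1_t/\rho),\ \sin(B^1_t/\rho)\big).
\end{equation}

We use the following count twice. Let $\theta\le\min\{\rho^2,1/(16N)\}$. Each plateau has length $1/(2m)\ge\theta$, so the plateaus contain $n_0\ge1/(4\theta)\ge4N$ nonoverlapping \emph{tiles} of length $\theta$. At most $N$ tiles have an update in their interior. Suppose that each tile has some property, called \emph{good}, with probability at least $\frac12$. Then
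\begin{equation}\label{eq:count}
\E\,\#\{\text{good tiles without an update}\}\ge n_0/2-N\ge1/(16\theta).
\end{equation}

\subsection{Proof of Part (b)}

Let $\Omega_\kappa$ be the squared distance in $L^2[0,1]$ from $\cos B^1$ to the span of the functions $I_w(0,\cdot)$, $\|w\|<\kappa$. We claim that $\Omega_\kappa>0$ almost surely.

Choose deterministic partitions along which, almost surely, the discrete covariations of $B^1$ with $\cos B^1$, $\sin B^1$ and these finitely many $I_w$ converge uniformly. On such a path, suppose that $\cos B^1=\sum_wc_wI_w$. Taking covariations with $B^1$ and differentiating in time gives $-\sin B^1=\sum_wc_{w1}I_w$, a sum over words of smaller maximal weight. After $\kappa$ such steps, $\sin B^1$ or $\cos B^1$ vanishes identically. This has probability zero, which proves the claim.

Choose $\omega>0$ with $\PP(\Omega_\kappa\ge\omega)\ge\frac12$, and fix $A=\max\{4,16/\omega\}$. Take
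\[
\theta=\rho^2=\min\Big\{\frac1{16N},\ \frac{\delta^{2/(k+1)}}{4A}\Big\}.
\]
On the $l$th plateau, put $\tilde u_t=\frac12\sqrt h\,Y^l(\cos(B^1_t/\rho),\sin(B^1_t/\rho))$. Call a tile $[a,a+\theta]$ good if $\Omega_\kappa(B^{a,\theta})\ge\omega$.

On a tile without an update, the coordinates of $v$ lie in the span of the $I_w(a,\cdot)$, $\|w\|<\kappa$, by \eqref{eq:chen}. Rotating the plane by the angle $-B^1_a/\rho$ preserves this property. Hence a good tile without an update contributes at least $h\theta\omega/4$ to $\int|\tilde u-(v^2,v^3)|^2dt$. By \eqref{eq:count}, \eqref{eq:near} and \eqref{eq:urot}, integrating over the plateaus,
\[
\E\int|\tilde u-(v^2,v^3)|^2dt\ge\frac{h\omega}{64},\qquad
\E\int|\tilde u-(u^2,u^3)|^2dt\le\frac h{16A}\le\frac{h\omega}{256}.
\]
The triangle inequality and \eqref{eq:kl} give $\cE(v)\ge h\omega/512$. Since $h=\rho^{2k}/\delta^2$, part (b) follows.

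\subsection{Proof of Part (a)}

Take $\rho^2=(H\delta^2)^{1/k}/(4A)$. This satisfies \eqref{eq:par}, and $\cI\le h=(4A)^{-k}H$. If $H\le1$, then $m=1$. Let $\theta=\min\{\rho^2,1/(16N)\}$.

The variable
\[
\Omega'=\int_0^1\!\!\int_0^1(B^1_s-B^1_t)^2\,1_{\{|B^1_s-B^1_t|\le1\}}\,ds\,dt
\]
is almost surely positive. Choose $\omega'>0$ with $\PP(\Omega'\ge\omega')\ge\frac34$. Call a tile $[a,a+\theta]$ in the $l$th plateau good if $\Omega'(B^{a,\theta})\ge\omega'$ and $\inf_t|\gamma^l_t|\ge\frac14$. The process $\gamma^l-Y^l/2$ is a $(\cG_t)$-martingale. By Doob's inequality and \eqref{eq:near}, the second condition fails with probability at most $1/A\le\frac14$. So \eqref{eq:count} applies.

On a tile without an update, $(v^2,v^3)$ is constant. It therefore lies on a line through the origin, of angle $\phi$ say. If the tile is good, \eqref{eq:urot} gives
\[
|u_t-v_t|^2\ge\frac h{16}\sin^2(B^1_t/\rho-\phi).
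\]
We have $\sin^2(x-x')\le2\sin^2(x-\phi)+2\sin^2(x'-\phi)$, and $|\sin x|\ge|x|/2$ for $|x|\le1$. Since $\theta\le\rho^2$, these inequalities give
\[
\int_a^{a+\theta}\sin^2(B^1_t/\rho-\phi)\,dt\ge\frac{\theta^2}{16\rho^2}\,\Omega'(B^{a,\theta}).
\]
By \eqref{eq:count} and \eqref{eq:kl},
\[
\cE(v)\ge2^{-13}\omega'\,h\,\frac{\theta}{\rho^2}=2^{-13}\omega'\,h\,\min\Big\{1,\frac1{16N\rho^2}\Big\}.
\]
Substituting the values of $h$ and $\rho$ proves part (a).\qed

\end{document}
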